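# The Price of Unknown Weights in Discrepancy-Based Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning bounds of Kuznetsov and Mohri for non-stationary time series hold for any weighting $q$ of the sample, but the best weighting depends on an unobserved discrepancy. We prove lower bounds on how closely any forecaster can approach it, and give algorithms that match them. With $T$ observations, complexity $d$ and drift $\gamma$ per step, the minimax price of not knowing the weights is $\min\{(d\gamma)^{1/3},(\|q\|_1\gamma^2T)^{1/4}\}$. The optimized bound is therefore attainable within a constant factor if and only if $T=O((d/\gamma)^{2/3})$. We also find the minimax risk, up to the sixth root of a logarithm, for a scale of discrepancies running from theirs to the instantaneous one. On long records, a discrepancy on this scale can be matched at a dimension-free price exactly when it tolerates reweighting by a factor of order $T\|q\|_2^2$.

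## 1. Introduction

A forecaster facing a non-stationary series must decide which parts of the past are still informative. The classical answer is a sliding window. Suppose that the law of the observations moves by at most $\gamma$ per step and that the hypothesis set has VC-dimension $d$. The best window length and the resulting excess risk are then of order
$$T_0=(d/\gamma^2)^{1/3},\qquad \epsilon_0=(d\gamma)^{1/3},$$
and this is optimal in the worst case (Barve and Long, 1996; Long, 1999). Mohri and Muñoz Medina (2012) measured drift by a discrepancy adapted to the loss. Mazzetto and Upfal (2023) and Huang and Wang (2025) showed how to compete with the best window without knowing the drift.

Kuznetsov and Mohri (2018) go beyond windows. They allow arbitrary dependence and arbitrary real weights $q$, and their bounds give weighted empirical risk minimization (ERM) an excess risk of order
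$$\operatorname{disc}(q)+\sqrt d\,\|q\|_2. \tag{1}$$
This can be far below $\epsilon_0$, since old observations may resemble the future, alone or in combination. Brock and Nagler (2026a,b) have since refined both terms for given weighting schemes.

However, the weights minimizing (1) are unknown. Kuznetsov and Mohri (2018, Section 6) estimate the discrepancy using the uniform distribution $p$ on a recent window. Apart from terms free of $q$, their data-dependent bound for a loss function $f$ has the form
$$\sum_t q_tf(Z_t)+\sup_{f'}\sum_t(p_t-q_t)f'(Z_t)+C\sqrt d\,(\|q\|_2+\|q-p\|_2).$$
By the triangle inequality this is smallest at $q=p$, so it never improves on the window. We ask how much of (1) can be recovered by any method.

Our first answer concerns their discrepancy. Suppose that some unknown $q$ has $\operatorname{disc}(q)\le\Delta$, $\|q\|_2^2\le1/n$ and $\|q\|_1\le B$. We show that the minimax excess risk is, up to constants,
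$$\min\Big\{\epsilon_0,\ \Delta+\sqrt{d/n}+(B\gamma^2T)^{1/4}\Big\}.$$
The last term grows with the length of the record, and negative weights increase it. For $\Delta=0$, $B=1$ and $n\asymp T$, the bound (1) is of order $\sqrt{d/T}$, whereas the minimax risk has three regimes.

| Record length | Minimax excess risk |
|---|---|
| $T_0\lesssim T\le d^{1/3}T_0$ | $\sqrt{d/T}$, as if the weights were known |
| $d^{1/3}T_0\le T\le dT_0$ | $(\gamma^2T)^{1/4}$ |
| $T\ge dT_0$ | $\epsilon_0$, no better than a window |

Our second answer says how much the discrepancy must be strengthened to remain useful on long records. We require it to stay small when the weights are multiplied by factors of at most $\kappa$, and find the minimax risk for every $\kappa\in[1,\infty]$. The threshold is $\kappa\asymp T/n$. Above it, the price falls to $(\gamma\log(T/n))^{1/3}$. Below it, on long records, every forecaster loses a factor $T/(\kappa n)$ on the discrepancy. The reason is that exponentially many sets of $n$ times can overlap pairwise in only about $n^2/T$ points.

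The closest earlier work is that of Mansour et al. (2021). Given $N$ fixed sources and $m$ target observations, they show that competing with the best convex mixture costs $\sqrt{N/m}$ up to logarithms. Theorem 5 follows their strategy of validating over a net of weights, and the example in Theorem 2, like theirs, hides the target among mixtures. We treat signed weights and dependent data, lose no logarithm, and obtain the lower bound for every VC class. We know of no counterpart to the threshold in $\kappa$. Our strengthened discrepancy is a form of the resilience of Steinhardt et al. (2018), whose pruning argument we use. Selection from a list with a small trusted sample appears in Charikar et al. (2017), and our lists are built by mixing past posteriors, as in Bousquet and Warmuth (2002) and Koolen et al. (2012).

Section 2 fixes the scenario. Section 3 contains the lower bounds and Section 4 the algorithms. Section 5 combines them into minimax rates. Two lemmas are proved in Appendix A.

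## 2. Preliminaries

The forecaster observes $Z_1,\dots,Z_T$. A hypothesis $h\in H$ has loss $f_h(z)\in[0,1]$ and conditional risks
$$L_t(h)=\mathbb E[f_h(Z_t)\mid Z_1,\dots,Z_{t-1}],\qquad L=L_{T+1}.$$
The forecaster returns a distribution $g$ over $H$, and losses and risks are extended to such $g$ by linearity. The excess risk is $\mathcal E(g)=L(g)-\inf_hL(h)$. We assume that suprema are measurable and that empirical minimizers exist. The symbols $C$, $\lesssim$, $\asymp$ and $O(\cdot)$ refer to universal constants.

### 2.1 Drift and Complexity

Fix an integer $d\ge1$ and $0<\gamma\le1/d$. A process is *admissible* if, almost surely,
$$|L_{t+1}(h)-L_t(h)|\le\gamma\quad\text{for all } h\in H,\ t\le T,$$
and if, for every fixed $w\in\mathbb R^T$ and $x>0$,
$$\mathbb P\Big(\sup_h\Big|\sum_tw_t\big(f_h(Z_t)-L_t(h)\big)\Big|>C_0\sqrt{d+x}\,\|w\|_2\Big)\le e^{-x}. \tag{2}$$

We take the universal constant $C_0$ large enough to cover two standard cases. The first is an arbitrary process with $|H|\le2^d$, by Azuma's inequality. The second is an independent process with the zero-one loss and VC-dimension $d$, by McDiarmid's inequality and the entropy integral for VC classes (van der Vaart and Wellner, 1996). More generally, Theorem 1 of Kuznetsov and Mohri (2018) gives (2) with $d$ of the order of the logarithm of a sequential covering number.

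We also use the Hoeffding–Azuma bound. If $g$ is determined by the observations preceding a fixed set $I$ of times, then, conditionally on those observations and for all real $\lambda$,
$$\mathbb E\exp\Big(\frac{\lambda}{|I|}\sum_{t\in I}\big(L_t(g)-f_g(Z_t)\big)\Big)\le e^{\lambda^2/(8|I|)}. \tag{3}$$

Throughout, $T\ge16T_0$. Note that $T_0\ge d$ and $\epsilon_0=\gamma T_0=\sqrt{d/T_0}\le1$.

### 2.2 Discrepancy Measures

A *weight vector* is a $q\in\mathbb R^T$ with $\sum_tq_t=1$. Its discrepancy is
$$\operatorname{disc}(q)=\sup_h\Big|L(h)-\sum_tq_tL_t(h)\Big|.$$
The same supremum without absolute values, as defined by Kuznetsov and Mohri, is denoted by $\operatorname{disc}^+(q)$. For a probability vector $q$, the *discrepancy of order* $\kappa\in[1,\infty]$ is
$$\operatorname{disc}_\kappa(q)=\sup\{\operatorname{disc}(p):\ p\text{ a probability vector},\ p\le\kappa q\}.$$
Order $1$ gives $\operatorname{disc}(q)$. Order $\infty$ gives the largest instantaneous discrepancy $\delta_t=\sup_h|L(h)-L_t(h)|$ on the support of $q$.

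Fix $\Delta\ge0$ and a positive integer $n$ with $\rho=T/n\ge16$. The *minimax risk* of a family of processes is the infimum of the $r$ for which some forecaster has $\mathcal E\le r$ with probability at least $9/10$ on every member. We study two such risks.

- $\mathfrak M^\pm_B$ is the minimax risk over admissible processes for which, almost surely, some weight vector has $\|q\|_2^2\le1/n$, $\|q\|_1\le B$ and $\operatorname{disc}(q)\le\Delta$. Since $\|q\|_1\le\sqrt T\|q\|_2$, we take $1\le B\le\sqrt\rho$.
- $\mathfrak M_\kappa$ is the minimax risk over admissible processes for which, almost surely, some probability vector has $\|q\|_2^2\le1/n$ and $\operatorname{disc}_\kappa(q)\le\Delta$.

In both cases $q$ may depend on the whole realized path. Reading $\Delta/(\kappa-1)$ as $\infty$ when $\kappa=1$, we define
$$\Psi(x)=\Delta+\sqrt{\frac dn}+(\gamma\log\rho)^{1/3}+\min\Big\{\frac{\Delta}{\kappa-1},(\gamma^2T)^{1/4}\Big\}+\min\Big\{\frac{\rho\Delta}{\kappa},\Big(\frac{\gamma\Delta\sqrt x}{\kappa}\Big)^{1/3}\Big\}.$$

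## 3. Lower Bounds

All our examples use labels $\pm1$, the zero-one loss and independent observations. Their laws move by at most $\gamma$ per step in total variation.

### 3.1 Pulse Processes

We start from a base law $P$. A *pulse* with law $Q$, height $\theta\le1$ and plateau $I$ adds
$$(\theta-\gamma\operatorname{dist}(t,I))_+\,(Q-P)$$
to the law of $Z_t$. If the profiles of several pulses are positive on disjoint intervals, consecutive laws are within $\gamma$ in total variation.

A *history* consists of $M$ pulses of a common height $\theta$. Their plateaus are $[(2i-2)w+1,(2i-1)w]$ for $i\le M$, where $w=\lfloor T/(4M)\rfloor$. We require
$$T\ge8M\max\{1,\theta/\gamma\}. \tag{4}$$
Then $w\ge T/(8M)$, the pulses are disjoint, and they end by time $T/2$. The history may also be empty.

We add one *final pulse*, with height $\epsilon\le\epsilon_0$, plateau $[T+1-n_0,T+1]$ and law $Q_a$. Here $n_0\in\{0,n\}$, and $n_0=0$ unless stated otherwise. This pulse starts after $T/2$, and it is the only part of the process that depends on the unknown index $a$. We use two families of laws.

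*Cube family.* Let $x_1,\dots,x_\ell$ be shattered by $H$, and let $P$ be uniform on the $2\ell$ pairs $(x_j,y)$. For $a\in\{\pm1\}^\ell$, let $Q_a$ be uniform on the pairs $(x_j,a_j)$. Set $K=\max\{2,e^{\ell/8}\}$.

*Spike family.* Let $H_d$ consist of the $2^d$ coordinate functions $h_a(x)=x_a$ on $\{\pm1\}^{2^d}$. Its VC-dimension is $d$. Let $P$ be uniform on all pairs $(x,y)$, and let $Q_A$ be $P$ conditioned on $x_a=y$ for all $a\in A$. Under $Q_A$, the risk of $h_a$ is $0$ if $a\in A$ and $1/2$ otherwise. Take $Q_a=Q_{\{a\}}$ for $a\in[K]$, where $2\le K\le2^d$.

**Lemma 1.** *For either family, suppose that $n_0\epsilon^2+\epsilon^3/\gamma\le\frac12\log K$. Then, for every forecaster, there is an $a$ under which $\mathbb P(\mathcal E<\epsilon/4)<9/10$.*

**Proof.** We first check that a fixed $g$ has $\mathcal E(g)<\epsilon/4$ for at most a fraction $1/K$ of the indices. In the spike family, this inequality means $g(h_a)>1/2$. In the cube family, it means $\sum_ja_j\mathbb E_{h\sim g}h(x_j)>\ell/2$. For uniform $a$, this has probability at most $1/2$ by symmetry and at most $e^{-\ell/8}$ by Hoeffding's inequality.

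Let $\mathbb P_0$ be the law of the sample without the final pulse. For some $a$, the event that the forecaster's output is good for $a$ has $\mathbb P_0$-probability at most $1/K$. In both families, $dQ_a/dP-1$ takes the values $\pm1$. Writing $\theta_t$ for the final profile, the likelihood ratio of the sample therefore has second moment
$$\prod_{t\le T}(1+\theta_t^2)\le\exp(n_0\epsilon^2+\epsilon^3/\gamma)\le\sqrt K .$$
By Cauchy–Schwarz, the event has probability at most $K^{-1/4}<9/10$ under $a$. ∎

### 3.2 Arbitrary Weights

**Theorem 2.** *For every $H$ of VC-dimension $d$,*
$$\mathfrak M^\pm_B\gtrsim\min\Big\{\epsilon_0,\ \Delta+\sqrt{d/n}+(B\gamma^2T)^{1/4}\Big\}.$$

**Proof.** It suffices to treat each summand separately, capped at $\epsilon_0$. For the first two, use the cube family with $\ell=d$ and an empty history.

- With $\epsilon=\min\{\Delta,\epsilon_0/4\}$, every $\delta_t$ is at most $\Delta$, so uniform weights qualify.
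- With $\epsilon=\frac18\min\{\sqrt{d/n},\epsilon_0\}$ and $n_0=n$, the last $n$ observations have $\delta_t=0$, so uniform weights on them qualify.

Lemma 1 applies in both cases.

For the third summand, replace $B$ by $\min\{B,\sqrt\rho/4\}$, which changes only constants. Take any
$$0<\epsilon\le\tfrac18\min\{\epsilon_0,(B\gamma^2T)^{1/4}\},$$
and use the cube family with $\ell=\lceil16\epsilon^3/\gamma\rceil\le d$. The history has $M=2\ell$ pulses of height $\theta=\epsilon/B$, whose laws are the point masses at the pairs $(x_j,y)$.

We check (4). For $\ell=1$ it follows from $T\ge16T_0$. For $\ell>1$ we have $\ell\le32\epsilon^3/\gamma$, so
$$16\ell\le d\le T,\qquad \frac{16\ell\theta}{\gamma}\le\frac{512\epsilon^4}{B\gamma^2}\le T.$$

Let $q$ spread the mass $(1+B)/2$ evenly over the plateaus of the pairs $(x_j,a_j)$, and the mass $(1-B)/2$ evenly over those of the pairs $(x_j,-a_j)$. Since $Q_{-a}-P=-(Q_a-P)$, the $q$-weighted sum of the laws of the observations is
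$$P+\theta B(Q_a-P),$$
which is exactly the law of $Z_{T+1}$. Hence $\operatorname{disc}(q)=0$. Moreover $\|q\|_1=B$ and
$$\|q\|_2^2=\frac{1+B^2}{2\ell w}\le\frac{16B^2}{T}\le\frac1n .$$
As $\epsilon^3/\gamma\le\ell/16$, Lemma 1 gives the lower bound $\epsilon/4$. ∎

For $B=1$ and $T\ge dT_0$, the target in this example is exactly the average law of at least a sixteenth of the sample. Even so, no forecaster improves on the sliding window by more than a constant factor.

### 3.3 Discrepancies of Higher Order

The preceding example relies on cancellation between observations that are individually far from the target. The next theorem shows that excluding cancellation is not enough. In its main example, each hypothesis has exactly its target risk on most of the support of $q$.

**Theorem 3.** *For $H=H_d$ and every $\kappa\in[1,\infty]$, we have $\mathfrak M_\kappa\gtrsim\min\{\epsilon_0,\Psi(T)\}$.*

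**Proof.** We again treat the summands separately. The first two examples of Theorem 2 have $\operatorname{disc}_\infty(q)\le\Delta$, so they give the terms $\Delta$ and $\sqrt{d/n}$. If $n<T_0$, the second of these already exceeds $\epsilon_0$. We therefore assume $n\ge T_0$.

*Third term.* Use the spike family with $K=\min\{2^d,\lfloor\rho/8\rfloor\}$ and $\epsilon=(\frac12\gamma\log K)^{1/3}$. The history has $K$ pulses of height $\epsilon$, with laws $Q_1,\dots,Q_K$. Since $T\ge8Kn$ and $n\ge\epsilon/\gamma$, condition (4) holds and $w\ge n$. Uniform weights on the $a$-th plateau have $\operatorname{disc}_\infty(q)=0$. Lemma 1 applies, and $\log K\gtrsim\min\{d,\log\rho\}$.

*Fourth term.* Use the last example of Theorem 2 with $B=1$. There $\operatorname{disc}(q)=0$ and every $\delta_t$ is at most $\epsilon$. A probability vector $p\le\kappa q$ has $\|p-q\|_1\le2(\kappa-1)$, so $\operatorname{disc}_\kappa(q)\le2(\kappa-1)\epsilon$. We may thus take
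$$\epsilon=\tfrac18\min\{\epsilon_0,\ (\gamma^2T)^{1/4},\ \Delta/(\kappa-1)\}.$$

*Fifth term.* Let $2\le r\le\rho/8$ and $1\le\ell\le d$ be integers, and let $K=2^\ell$. There are words $\omega_1,\dots,\omega_K\in[r]^{5r\ell}$, any two of which agree in at most a fraction $2/r$ of the positions. Indeed, two random words violate this with probability at most $e^{-5\ell/3}<4^{-\ell}$, by Chernoff's bound.

Use the spike family, with a history of $M=5r^2\ell$ pulses of height $\epsilon$. The pulses are indexed by a position $i$ and a symbol $\sigma$, and pulse $(i,\sigma)$ has law $Q_A$ with $A=\{a:\omega_a(i)=\sigma\}$. When the unknown index is $a$, let $q$ be uniform on the plateaus $(i,\omega_a(i))$. Under (4), these contain at least $T/(8r)\ge n$ points.

On this support, $L_t(h_a)=L(h_a)$. For any other $h$, the difference $|L_t(h)-L(h)|$ equals $\epsilon/2$ on a set of $q$-mass at most $2/r$ and vanishes on the rest of the support. Therefore
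$$\operatorname{disc}_\kappa(q)\le\kappa\epsilon/r .$$

It remains to choose the parameters. Set
$$\epsilon=\frac1{16}\min\Big\{\epsilon_0,\ \frac{\rho\Delta}{\kappa},\ \Big(\frac{\gamma\Delta\sqrt T}{\kappa}\Big)^{1/3}\Big\}.$$
If $\epsilon<\max\{2\Delta,\gamma^{1/3}\}$, the first and third terms already give a lower bound of order $\epsilon$. Otherwise take
$$r=\Big\lceil\frac{\kappa\epsilon}{\Delta}\Big\rceil\le\frac{2\kappa\epsilon}{\Delta}\le\frac\rho8,\qquad \ell=\Big\lceil\frac{3\epsilon^3}{\gamma}\Big\rceil\le\frac{4\epsilon^3}{\gamma}\le d .$$
Then $r\ge2$, $\operatorname{disc}_\kappa(q)\le\Delta$ and $\epsilon^3/\gamma\le\frac12\log K$. Condition (4) holds because $\epsilon\ge\gamma$ and
$$\frac{8M\epsilon}{\gamma}\le\frac{640\,\kappa^2\epsilon^6}{\gamma^2\Delta^2}\le T .$$
Lemma 1 completes the proof. ∎

## 4. Algorithms

The results of this section hold for any $H$, any loss in $[0,1]$ and any admissible process. No independence or mixing is assumed.

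### 4.1 Selection on Recent Observations

For $b\in[d]$, let $s_b=\lceil(b/\gamma^2)^{1/3}\rceil$. Put $s=s_d\le2T_0$ and $T'=T-s\ge T/2$. Our forecasters build candidates from the first $T'$ observations and compare them on the remaining ones.

**Lemma 4.** *Let $G_1,\dots,G_d$ be lists determined by the first $T'$ observations, with $|G_b|\le e^{O(b)}$. One can select $\hat g$ so that, with probability at least $0.99$,*
$$L(\hat g)\le\min_b\min_{g\in G_b}\big\{L(g)+C(\gamma b)^{1/3}\big\}.$$

**Proof.** Score each $g\in G_b$ by its mean loss on the last $s_b$ observations. By (3) and the drift condition, with probability $1-2^{-b}/100$ all these scores are within $O(\sqrt{b/s_b})+\gamma s_b\le C'(\gamma b)^{1/3}$ of $L(g)$. Select the candidate minimizing its score plus $C'(\gamma b)^{1/3}$. ∎

We always include in $G_1$ the ERM solution on the window $(T'-s,T']$. By (2), its excess risk is $O(\epsilon_0)$ with probability $0.99$. Both forecasters below therefore satisfy $\mathcal E\lesssim\epsilon_0$.

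### 4.2 Arbitrary Weights

Risks are Lipschitz in time, so it is enough to approximate the partial sums of $q$. These have bounded variation, and functions of bounded variation admit $L_1$ nets with no logarithmic overhead (Birman and Solomjak, 1967). We construct the net directly in order to control $\|q\|_2$ as well.

**Theorem 5.** *There is a forecaster, depending only on $H$, $T$, $d$ and $\gamma$, with the following property. With probability at least $9/10$, we have $\mathcal E(\hat g)\lesssim\epsilon_0$ and, simultaneously for all weight vectors $q$,*
$$L(\hat g)\le\inf_h\sum_tq_tL_t(h)+\operatorname{disc}^+(q)+C\sqrt d\,\|q\|_2+C(\|q\|_1\gamma^2T)^{1/4}.$$

**Proof.** For $b\in[d]$, split $[T']$ into consecutive intervals $I_1,\dots,I_b$ with lengths between $T/(4b)$ and $2T/b$. To each $\nu\in\mathbb Z^b$ with $\|\nu\|_1\le3b$ and $N=\sum_i\nu_i\ge1$, associate the weights
$$w_t=\frac{\nu_i}{N|I_i|},\qquad t\in I_i .$$
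There are at most $2^b\binom{4b}{b}\le32^b$ such vectors. Put the corresponding weighted ERM solutions $\hat h_w$ in $G_b$ and apply Lemma 4. By (2) and a union bound, with probability $0.99$ all these solutions satisfy
$$\sum_tw_tL_t(\hat h_w)\le\inf_h\sum_tw_tL_t(h)+C\sqrt d\,\|w\|_2. \tag{5}$$

Fix $q$, and let $B=\|q\|_1$ and $\epsilon=(B\gamma^2T)^{1/4}$. If $\epsilon\ge\epsilon_0$, the window candidate suffices, since the first two terms of the claimed bound add up to at least $\inf_hL(h)$. Otherwise take $b=\lceil\epsilon^3/\gamma\rceil\le d$. Because $\epsilon^3/\gamma=B\gamma T/\epsilon\ge B\ge1$, we have
$$b\ge B,\qquad \gamma TB/b\le\epsilon,\qquad(\gamma b)^{1/3}\le2\epsilon .$$

We approximate $q$ in two steps. First move the weight at each $t>T'$ to $t-s$, obtaining $q'$. Then $\|q'\|_1\le B$ and $\|q'\|_2\le2\|q\|_2$. Every weighted risk changes by at most $\gamma s^{3/2}\|q\|_2\le3\sqrt d\|q\|_2$.

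Next let $F_i$ be the total weight of $q'$ on $I_1\cup\dots\cup I_i$, with $F_0=0$. Set
$$N=\lceil b/B\rceil,\qquad\nu_i=\lfloor NF_i\rfloor-\lfloor NF_{i-1}\rfloor .$$
Then $\sum_i\nu_i=N$ and $\|\nu\|_1\le NB+b\le3b$, so $\nu$ defines one of our vectors $w$.

Averaging $q'$ within each interval changes every weighted risk by at most $2\gamma TB/b\le2\epsilon$. The mean risks of adjacent intervals differ by at most $4\gamma T/b$, and rounding moves each $F_i$ by at most $1/N$ while fixing $F_b=1$. By summation by parts, rounding changes every weighted risk by at most $4\gamma T/N\le4\epsilon$. Also,
$$\|w\|_2\le\|q'\|_2+\frac1N\Big(\sum_i\frac1{|I_i|}\Big)^{1/2}\le2\|q\|_2+\frac{2B}{\sqrt T}\le4\|q\|_2 .$$

By (5), $\hat h_w$ therefore minimizes the $q$-weighted risk up to $O(\epsilon+\sqrt d\|q\|_2)$. The definition of $\operatorname{disc}^+$ and Lemma 4 finish the proof. ∎

### 4.3 Discrepancies of Higher Order

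When $\kappa>1$, the forecaster no longer needs a net of weights, because a small part of the support of $q$ already represents the target. Two lemmas, proved in Appendix A, make this precise.

**Lemma 6.** *For $\kappa>1$ and $1\le\kappa'<\infty$,*
$$\operatorname{disc}_{\kappa'}(q)\le16\Big(1+\frac1{\kappa-1}+\frac{\kappa'}{\kappa}\Big)\operatorname{disc}_\kappa(q).$$

Divide the first $Mm$ times into $M$ consecutive blocks of length $m$. For a set $U$ of blocks, let $R_U(h)$ and $\widehat R_U(h)$ be the averages of $L_t(h)$ and $f_h(Z_t)$ over the times in $U$.

**Lemma 7.** *Let $1\le v\le k\le M/4$ be integers with $M/k\le128\rho$, and let $u=\max\{v,\lceil k^2/(2M)\rceil\}$. One can build from the blocks a list of size $\rho^{O(v)}$ such that the following holds with probability at least $1-\rho^{-3}$. Whenever a set $S$ of $4k$ blocks and a number $D$ satisfy*
$$\sup_h|R_U(h)-L(h)|\le D\quad\text{for all }U\subseteq S\text{ with }|U|\ge u,$$
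*the list contains a $g$ with $\mathcal E(g)\lesssim D+\sqrt{d/(km)}+\sqrt{(\log\rho)/m}$.*

The complexity $d$ is divided by $km$ here, although the list is pruned using overlaps of only $u$ blocks. This is what preserves the term $\sqrt{d/n}$ in the next result.

**Theorem 8.** *For every $\kappa\in[1,\infty]$, we have $\mathfrak M_\kappa\lesssim\min\{\epsilon_0,\Psi(T\log\rho)\}$.*

**Proof.** If $\Delta/(\kappa-1)\ge(\gamma^2T)^{1/4}$, Theorem 5 suffices. If $n<64s$, the window candidate suffices. Assume that neither holds, so that in particular $\kappa>1$.

Fix an integer $v\ge1$, and let $b=\lceil v\log\rho\rceil$ and $\epsilon=(\gamma b)^{1/3}$. We construct a forecaster with
$$\mathcal E\lesssim\Delta+\frac{\Delta}{\kappa-1}+\sqrt{\frac dn}+\epsilon+\frac\Delta\kappa\min\Big\{\rho,\ \frac{\gamma\sqrt{T\log\rho}}{\epsilon^2}\Big\}. \tag{6}$$
The theorem follows by taking either $v=1$ or the smallest $v$ for which $\epsilon^3\ge\gamma\Delta\sqrt{T\log\rho}/\kappa$. If $b>d$, the window candidate gives (6), so let $b\le d$.

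*The list.* Use blocks of length $m=s_b$, with $M=\lfloor T'/m\rfloor$. Let $K_0=\lfloor n/(8m)\rfloor$, so that $K_0\ge n/(16m)\ge M/(16\rho)$. We put two kinds of candidates in $G_b$.

1. The lists of Lemma 7, for all $k=v2^j$ with $j\ge0$ and $M/(128\rho)\le k\le M/4$. There are at most $\rho$ such values of $k$.
2. If $4v>K_0$, the ERM solutions with block weights proportional to $\nu$, for all nonzero $\nu\in\mathbb Z_{\ge0}^M$ with $\|\nu\|_1\le16v$. In this case $M\le64\rho v$, so there are at most $\binom{M+16v}{16v}=\rho^{O(v)}$ of them.

Thus Lemma 4 applies. With probability at least $9/10$, its conclusion holds together with the window guarantee, with Lemma 7 for every $k$, and with (5) for all candidates of the second kind. We work on this event.

Let $q$ be as in the definition of $\mathfrak M_\kappa$, and let $a_i$ be its mass on block $i$. By Cauchy–Schwarz, any $j$ times carry mass at most $\sqrt{j/n}$. Hence the blocks together carry at least $3/4$, while any $K_0$ blocks carry less than $1/2$. Let $K_1=\max\{K_0,4v\}$.

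*Case 1: some set of at most $K_1$ blocks carries mass at least $1/2$.* Then $K_1=4v>K_0$. The integers $\nu_i=\lfloor16va_i\rfloor$ have a sum between $4v$ and $16v$, so the normalized block weights are at most $4a_i$. Spreading them evenly within blocks gives a vector $w$ with
$$\|w\|_2\le4\|q\|_2,\qquad\operatorname{disc}(w)\le\operatorname{disc}_4(q)+\gamma m .$$
By (5), $\mathcal E(\hat h_w)\lesssim\operatorname{disc}_4(q)+\sqrt{d/n}+\epsilon$.

*Case 2: no such set exists.* Sort the masses as $a_{(1)}\ge\dots\ge a_{(M)}$, so that $\sum_{K>K_1}a_{(K)}\ge1/4$. For $K_1<K\le M$, let $k(K)$ be the largest number of the form $v2^j$ not exceeding $K/4$, and let $u(K)$ be the corresponding value of $u$. Then $k(K)>K/8$, so this value is used in the list and $k(K)m\ge n/128$. Furthermore,
$$\Sigma:=\sum_{K>K_1}\frac1{u(K)}\le\sum_{K>K_0}\min\Big\{\frac1v,\frac{128M}{K^2}\Big\}\lesssim\min\Big\{\rho,\sqrt{M/v}\Big\}.$$

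Comparing the two sums, some $K>K_1$ has $a_{(K)}\ge1/(4\Sigma u(K))$. Let $S$ consist of $4k(K)$ of the $K$ heaviest blocks. For $U\subseteq S$ with $|U|\ge u(K)$, define $p_t=q_t/(|U|a_i)$ on each block $i\in U$, and $p_t=0$ elsewhere. This is a probability vector with $p\le4\Sigma q$, and its weighted risks are within $\gamma m\le2\epsilon$ of $R_U$. Lemma 7 therefore applies with $D=\operatorname{disc}_{4\Sigma}(q)+2\epsilon$.

In both cases, Lemma 4 gives
$$\mathcal E(\hat g)\lesssim\operatorname{disc}_{\kappa'}(q)+\sqrt{d/n}+\epsilon\quad\text{for some }\kappa'\lesssim1+\min\{\rho,\sqrt{M/v}\}.$$
Since $m\ge\epsilon/\gamma$ and $v\ge\epsilon^3/(2\gamma\log\rho)$, we have $M/v\le2\gamma^2T\log\rho/\epsilon^4$. Lemma 6 now yields (6). ∎

## 5. Minimax Rates

Let $\alpha$ be the smallest factor for which some forecaster guarantees, with probability $9/10$ on every admissible process,
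$$\mathcal E\le\alpha\inf_q\big\{\operatorname{disc}(q)+\sqrt d\,\|q\|_2\big\}.$$

**Corollary 9.** *For every $H$ of VC-dimension $d$, with the zero-one loss,*
$$\mathfrak M^\pm_B\asymp\min\Big\{\epsilon_0,\ \Delta+\sqrt{d/n}+(B\gamma^2T)^{1/4}\Big\},$$
$$\alpha\asymp\min\Big\{1+\Big(\frac{T}{d^{1/3}T_0}\Big)^{3/4},\ \Big(\frac T{T_0}\Big)^{1/2}\Big\}.$$
*In particular, $\alpha=O(1)$ if and only if $T=O((d/\gamma)^{2/3})$.*

**Proof.** The first two terms in Theorem 5 add up to at most $\inf_hL(h)+2\operatorname{disc}(q)$. With Theorem 2, this gives the first formula.

Since $1\le\|q\|_1\le\sqrt T\|q\|_2$, the quantities $(\|q\|_1\gamma^2T)^{1/4}$ and $\epsilon_0$ are at most $\sqrt d\|q\|_2$ multiplied by $(T/(d^{1/3}T_0))^{3/4}$ and $(T/T_0)^{1/2}$, respectively. This bounds $\alpha$ from above. For the lower bound, use Theorem 2 with $\Delta=0$, $B=1$ and $n=\lfloor T/16\rfloor$. ∎

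**Corollary 10.** *For $H=H_d$, the risk $\mathfrak M_\kappa$ equals $\min\{\epsilon_0,\Psi(T)\}$ up to a factor $O((\log\rho)^{1/6})$. The factor is $O(1)$ if $\kappa=1$, if $\kappa\ge\rho$, or if $T\ge\rho^2dT_0$. In the last case, for $\kappa>1$,*
$$\mathfrak M_\kappa\asymp\min\Big\{\epsilon_0,\ \Big(1+\frac1{\kappa-1}+\frac\rho\kappa\Big)\Delta+(\gamma\log\rho)^{1/3}\Big\}.$$

**Proof.** Combine Theorems 3 and 8, using Theorem 5 when $\kappa=1$. If $\kappa\ge\rho$, the last term of $\Psi$ is at most $\Delta$. If $T\ge\rho^2dT_0$, then $\gamma\sqrt T\ge\rho\epsilon_0^2$. Consequently $(\gamma^2T)^{1/4}\ge\epsilon_0$ and $(\gamma\Delta\sqrt T/\kappa)^{1/3}\ge\min\{\epsilon_0,\rho\Delta/\kappa\}$. In this case we also have $\sqrt{d/n}\le\gamma^{1/3}$. ∎

The case $\kappa=\infty$ covers the benchmark $\sum_tq_t\delta_t$ behind the forecaster of Kuznetsov and Mohri that is given the true instantaneous discrepancies. If this sum is at most $\Delta$, conditioning $q$ on $\{t:\delta_t\le2\Delta\}$ at most doubles $\|q\|_2$ and makes $\operatorname{disc}_\infty$ at most $2\Delta$.

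One might hope that it is enough to move the absolute value inside the sum defining $\operatorname{disc}(q)$. The code example rules this out and gives the exact loss for every moment.

**Corollary 11.** *Let $H=H_d$, $T\ge\rho^2dT_0$ and $\beta\ge1$. In the definition of $\mathfrak M_\kappa$, replace the discrepancy condition by*
$$\sup_h\Big(\sum_tq_t|L_t(h)-L(h)|^\beta\Big)^{1/\beta}\le\Delta .$$
*The minimax risk is then of order $\min\{\epsilon_0,\ \rho^{1/\beta}\Delta+(\gamma\log\rho)^{1/3}\}$.*

**Proof.** By Jensen's inequality, the condition implies $\operatorname{disc}_\rho(q)\le\rho^{1/\beta}\Delta$. Corollary 10 gives the upper bound.

The examples giving the logarithmic term in Theorem 3 have $\delta_t=0$ on the support of $q$, so they still apply. For the other term, use the code example with $r=\lfloor\rho/8\rfloor$, $\ell=d$ and $\epsilon=\min\{\epsilon_0/2,(r/2)^{1/\beta}\Delta\}$. The left-hand side of the condition is at most $(2/r)^{1/\beta}\epsilon/2\le\Delta$. Condition (4) holds because $8M\le\rho^2d$, and Lemma 1 applies. ∎

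## 6. Conclusion

Under bounded drift, the bound (1) with optimal weights is attainable on records of length up to $(d/\gamma)^{2/3}$. At that length it can improve on the data-dependent guarantee of Kuznetsov and Mohri by a factor $d^{1/6}$. Beyond length $d^{4/3}\gamma^{-2/3}$, small discrepancy alone permits no worst-case improvement. On long records, the dimension-free price is recovered exactly when the discrepancy tolerates reweighting by a factor of order $T\|q\|_2^2$.

We have not removed the factor $(\log\rho)^{1/6}$ in Corollary 10. It reflects the gap between the random code of Theorem 3 and the counting bound in Lemma 7. Our forecasters are also not efficient, and they are given $\gamma$ and, in Theorem 8, the other parameters of the problem.

## Appendix A. Proofs

**Proof of Lemma 6.** Let $D=\operatorname{disc}_\kappa(q)$ and fix $h$. The map $\xi(p)=\sum_tp_tL_t(h)-L(h)$ is affine, and $|\xi(q)|\le D$. The claim is immediate when $\kappa'\le\kappa$.

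Suppose $2\le\kappa<\kappa'$, and let $p\le\kappa'q$. With $\tau=\kappa/(2\kappa')$, we have $\tau p+(1-\tau)q\le\kappa q$. Hence $\tau|\xi(p)|\le2D$, so $\operatorname{disc}_{\kappa'}(q)\le4(\kappa'/\kappa)D$.

Suppose now $\kappa<2$, and let $\bar\kappa=\kappa/(\kappa-1)>2$. If $p\le\bar\kappa q$, then $\kappa q-(\kappa-1)p$ is a probability vector bounded by $\kappa q$. Hence $(\kappa-1)|\xi(p)|\le(\kappa+1)D$, and $\operatorname{disc}_{\bar\kappa}(q)\le2\bar\kappa D$. Applying the previous cases at order $\bar\kappa$ gives $\operatorname{disc}_{\kappa'}(q)\le\max\{2\bar\kappa,8\kappa'\}D$. ∎

**Proof of Lemma 7.** Put
$$J=\lfloor k/u\rfloor,\qquad\eta=\sqrt{(\log\rho)/m},\qquad\lambda=u\sqrt{m\log\rho}.$$
Then $k/2\le Ju\le k$ and $\lambda\eta=u\log\rho$. We have $M/k\le128\rho$, $M/u\le2(M/k)^2$ and $J\le2M/k$. Hence there are $\rho^{O(k)}$ sets of at most $k$ blocks, and $J\binom Mu=\rho^{O(u)}$.

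*Step 1: candidates indexed by $u$ blocks.* For $i\ge k$, let $\pi_{0,i}$ be the average of the point masses at the ERM solutions $\hat h_W$, over all $k$-sets $W\subseteq[i]$. For $j=1,\dots,J$ and each $u$-set $U$ with $\min U>k+(j-1)u$, define
$$g_{j,U}(h)=\frac{\pi_{j-1,\min U-1}(h)\,e^{-\lambda\widehat R_U(h)}}{N_{j,U}},$$
where $N_{j,U}$ is the normalizing constant. For $i\ge k+ju$, let $\pi_{j,i}$ be the average of the $g_{j,U}$ with $U\subseteq[i]$. All these distributions are finitely supported, and $\pi_{j,i}$ is determined by the first $i$ blocks.

With probability at least $1-\rho^{-3}$, the following three statements hold.

(a) For all $W$ with $k/2\le|W|\le k$, we have $\sup_h|\widehat R_W(h)-R_W(h)|\le e_1:=C(\sqrt{d/(km)}+\eta)$.

(b) For all $(j,U)$, we have $\lambda R_U(g_{j,U})+\log N_{j,U}\le C\lambda\eta$.

(c) For all $(j,U)$ and all $u$-sets $U'$ lying after $U$, we have $|\widehat R_{U'}(g_{j,U})-R_{U'}(g_{j,U})|\le C\eta$.

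Statements (a) and (c) follow from (2) and (3) by union bounds. Statement (b) is the usual PAC-Bayesian argument (Catoni, 2007). The prior $\pi=\pi_{j-1,\min U-1}$ is determined before $U$, so by (3) the variable
$$\sum_h\pi(h)e^{\lambda(R_U(h)-\widehat R_U(h))}=N_{j,U}\sum_hg_{j,U}(h)e^{\lambda R_U(h)}$$
has expectation at most $\rho^{u/8}$. By Jensen's inequality, it is at least $N_{j,U}e^{\lambda R_U(g_{j,U})}$. Markov's inequality and a union bound give (b).

The rest of the argument is deterministic, so $S$ and $D$ may depend on the data.

*Step 2: one candidate is good.* Let $W$ be the first $k$ blocks of $S$, and let $U_1,\dots,U_J$ be the next $J$ consecutive groups of $u$ blocks of $S$. Put $h^\circ=\hat h_W$. By (a), $\mathcal E(h^\circ)\le2D+2e_1$.

Write $g_j=g_{j,U_j}$, and let $\pi^{(j)}$ be its prior. By construction,
$$\pi^{(1)}(h^\circ)\ge\binom Mk^{-1}\ge e^{-CJ\lambda\eta},\qquad\pi^{(j+1)}(h^\circ)\ge\binom Mu^{-1}g_j(h^\circ)\ge e^{-C\lambda\eta}g_j(h^\circ).$$
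By (b),
$$\log g_j(h^\circ)\ge\log\pi^{(j)}(h^\circ)+\lambda\big(R_{U_j}(g_j)-\widehat R_{U_j}(h^\circ)\big)-C\lambda\eta .$$
Sum over $j$ and use $g_J(h^\circ)\le1$. With $W'=\bigcup_jU_j$, this gives
$$\frac1J\sum_jR_{U_j}(g_j)\le\widehat R_{W'}(h^\circ)+C\eta\le L(h^\circ)+D+e_1+C\eta .$$
Since $L(g_j)\le R_{U_j}(g_j)+D$, some $j$ has $\mathcal E(g_j)\le4D+3e_1+C\eta$.

*Step 3: pruning.* For each multiple $i$ of $k$ with $2k\le i\le M-k$, let $\mathcal G_i=\{g_{j,U}:U\subseteq[i]\}$. For a $k$-set $V\subseteq(i,M]$, define
$$\operatorname{osc}(V)=\max_{g\in\mathcal G_i}\ \max_{U'\subseteq V,\ |U'|=u}|\widehat R_{U'}(g)-\widehat R_V(g)| .$$
Scan these sets in increasing order of $\operatorname{osc}$. Keep a set if it shares fewer than $u$ blocks with each set already kept. For every kept $V$, put in the list a minimizer of $\widehat R_V$ over $\mathcal G_i$.

Let $A$ be the number of sets kept for a given $i$. If $u=v$, no $v$-set lies in two of them, so $A\le\binom Mv=\rho^{O(v)}$. Otherwise their intersections are smaller than $k^2/(2M)$, and the counting argument of Johnson (1962) applies. Cauchy–Schwarz, applied to the number of kept sets containing each block, gives
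$$\frac{(Ak)^2}{M}\le Ak+\frac{A^2k^2}{2M},$$
so $A\le2M/k$. There are at most $M/k$ values of $i$, so the list has size $\rho^{O(v)}$.

Finally, some multiple $i$ of $k$ lies between the $2k$-th and the $3k$-th blocks of $S$. Then $\mathcal G_i$ contains the candidate of Step 2, and the last $k$ blocks of $S$ form a set $V^*\subseteq(i,M]$.

Let $D'=D+C\eta$. By (c), every $u$-subset $U'$ of $V^*$ has $|\widehat R_{U'}-L|\le D'$ on $\mathcal G_i$. Since $\widehat R_{V^*}$ is the average of these $\widehat R_{U'}$, we get $\operatorname{osc}(V^*)\le2D'$. Some kept $V$, possibly $V^*$ itself, shares $u$ blocks with $V^*$ and has $\operatorname{osc}(V)\le2D'$. Therefore $|\widehat R_V-L|\le3D'$ on $\mathcal G_i$, and the candidate listed for $V$ has risk within $6D'$ of the best in $\mathcal G_i$. ∎

## References

R. D. Barve and P. M. Long. On the complexity of learning from drifting distributions. *COLT*, 1996.

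M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2, 1967.

O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 3, 2002.

T. Brock and T. Nagler. Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742, 2026a.

T. Brock and T. Nagler. Beyond discrepancy: oracle drift in nonstationary weighted risk minimization. arXiv:2610.13598, 2026b.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. *STOC*, 2017.

C. Huang and K. Wang. A stability principle for learning under nonstationarity. *Operations Research*, 73(6), 2025.

S. M. Johnson. A new upper bound for error-correcting codes. *IRE Transactions on Information Theory*, 8, 1962.

W. M. Koolen, D. Adamskiy and M. K. Warmuth. Putting Bayes to sleep. *NIPS*, 2012.

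V. Kuznetsov and M. Mohri. Theory and algorithms for forecasting time series. arXiv:1803.05814, 2018.

P. M. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37, 1999.

Y. Mansour, M. Mohri, J. Ro, A. T. Suresh and K. Wu. A theory of multiple-source adaptation with limited target labeled data. *AISTATS*, 2021.

A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023.

M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. *ALT*, 2012.

J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
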